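# LOCAL EXACT CONTROLLABILITY TO TRAJECTORIES OF A THREE-DIMENSIONAL REACTION-DIFFUSION SYSTEM BY ONE TREMBLING NOZZLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reaction $A+B\to C$ is considered in a smooth bounded domain in three dimensions. The only control is the scalar intensity of a nozzle which sprays $B$ onto the boundary. Let a Gaussian nozzle follow a Lipschitz path over a planar part of the boundary. We add an explicit, continuous and arbitrarily small tremor to the path. The system then becomes locally exactly controllable, in arbitrarily short time, to every trajectory which has bounded nonnegative initial data with $A$ present and an intensity between two positive bounds. The two reactants are controlled for all diffusion coefficients. All three substances are controlled, subject to one conservation law, if and only if $A$ and $C$ diffuse at different rates. The correction of the intensity is uniformly small and has integral zero. On a curved boundary the same holds after a small Hölder continuous modulation of any nonnegative Lipschitz shape function that at no time vanishes identically. Without such a perturbation the statement can fail.

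*2020 Mathematics Subject Classification.* 93B05, 93B07, 35K57, 49K20.

*Key words and phrases.* Reaction-diffusion equations, boundary controllability, scalar control, moving actuator, boundary layers.

## 1. Introduction

This paper deals with the exact steering of the reaction $A+B\to C$ in a three-dimensional vessel. The substances diffuse and react by mass action kinetics, and $B$ is supplied through the boundary with flux $u(t)\alpha(t,x)$. The shape function $\alpha$ describes a moving spray nozzle and is fixed in advance, so the intensity $u$ is the only control. Griesse and Volkwein [GV03] studied this model with pointwise bounds on $u$ and a bound on its integral. They computed controls which bring the terminal state close to a target. We ask whether a planned terminal state can still be hit *exactly* when the initial state is slightly off.

There are two obstacles. First, the input is a single function of time. By Müntz's theorem, a scalar control with a fixed profile never makes the heat equation null controllable in dimension two or more; see [AI95]. Motion of the actuator is known to help for a single equation. We refer to Khapalov [Kha01] for mobile point controls, and to Castro and Zuazua [CZ05] for approximate control from oscillating manifolds.

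Second, only one equation is controlled, and only from the boundary. For reaction systems with *interior* controls see, e.g., [CGR10, LeB19]. With a boundary control, unequal diffusion coefficients can destroy approximate controllability [FGT10] or force a positive minimal time [ABGT14], even for linear systems in one dimension. In several dimensions, null controllability has been proved for special linear systems under a geometric control condition [AL13] and in cylinders [BBGO14]. These results do not cover the linearization along a dosing trajectory, whose coefficients depend on both $t$ and $x$.

We show that one small perturbation of the nozzle removes both obstacles. The domain is smooth, the nominal initial data are bounded and nonnegative with $A$ present, and the nominal intensity lies between two positive bounds. Theorem 2.5 treats the Gaussian nozzle of [GV03] on a planar control boundary, with a continuous lacunary series added to its path. Theorem 2.6 treats an arbitrary open control boundary, with a modulated shape function. The results are local in the initial state and uniform in the nominal control. The two reactants are controlled without any condition on the coefficients. Control of the product requires in addition that $A$ and $C$ diffuse differently and that their conserved total be correct.

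The mechanism is nonlinear. An oscillation of the nominal flux with frequency $\omega$ creates a boundary layer in the coefficients of the adjoint system. At order $\omega^{-5/2}$, this layer writes a combination of the unobserved adjoint components into the trace of the observed one. The factor in front never vanishes, because its real part is a Dirichlet integral.

Several ideas come from elsewhere. Gaining controllability from the reference trajectory is the principle of Coron's return method; see [CGR10]. That a rough signal identifies the coefficient which multiplies it is used in [HP13, KNS20]. Oscillating boundary layers and their depth moments supply missing controls for the Navier–Stokes equations in [HLZZ26]. The final step is a time iteration in the manner of [LR95]; see also [Mar26].

Section 2 contains the setting and the main results. In Section 3 we expand the adjoint state and derive an observability estimate under hypotheses on $\alpha$. The control is constructed in Section 4. The hypotheses are verified for the two nozzles in Section 5, and Section 6 concludes. Proofs of auxiliary results are collected in two appendices.

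## 2. The problem formulation

In this section we list the tools that are used later, introduce the state equations and state the results.

### 2.1. Preliminaries

Let $\Omega\subset\mathbb R^3$ be bounded, open and connected, with boundary $\Gamma$ of class $C^\infty$. Let $\Gamma_c\subset\Gamma$ be nonempty and relatively open. For $T>0$ we put $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$. The norm and inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, also for vector-valued functions. Solutions on a time interval $I$ are weak solutions with components in
$$W(I)=\{\varphi\in L^2(I;H^1(\Omega)):\partial_t\varphi\in L^2(I;H^1(\Omega)')\}.$$
By $C^{5/4,5/2}$ we denote the parabolic Hölder space of order $5/4$ in $t$ and $5/2$ in $x$.

*Kernel bounds* (see, e.g., [Dav89, Chapter 3] and [LSU68, Chapter IV]). The Neumann heat kernel of $\Omega$ is positive for $t>0$ and satisfies
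$$|K(t,x,y)|\le C(1+|t|^{-3/2})\,e^{-|x-y|^2/(C|t|)}\quad\text{for }|\arg t|\le\pi/4. \tag{2.1}$$
For bounded real $t$, the same bound holds for $t\,\partial_tK$ and $\sqrt t\,\nabla_xK$. Let $d>0$ and $\omega\ge1$. Integrating (2.1) along the rays $\arg t=\mp\pi/4$, we see that the kernel $G$ of the Neumann resolvent $(\pm i\omega-d\Delta)^{-1}$ obeys
$$|G(x,y)|\le C|x-y|^{-1}e^{-\sqrt\omega|x-y|/C}. \tag{2.2}$$

We also need the classical fact that a parabolic system is observable from the traces of *all* its components. Appendix A.1 derives it from a Carleman estimate.

**Lemma 2.1.** *Let $\Gamma'\subset\Gamma$ be nonempty and open, $D$ a positive diagonal matrix, $V(t,x)$ a bounded matrix and $0<h\le1$. Every solution of $-\partial_t\varphi-D\Delta\varphi+V\varphi=0$, $\partial_n\varphi=0$ on $(0,h)$ satisfies*
$$\|\varphi(0)\|\le e^{C/h}\|\varphi\|_{L^2((0,h)\times\Gamma')},$$
*where $C$ depends only on $\Omega$, $\Gamma'$, $D$ and a bound for $\|V\|_\infty$.*

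### 2.2. The state equations

Let $d_i,k_i>0$ for $i=1,2,3$, and put
$$D=\operatorname{diag}(d_1,d_2,d_3),\qquad \mathbf k=(k_1,k_2,-k_3),\qquad \mathbf m=(k_3,0,k_1).$$
The shape function $\alpha\ge0$ is bounded and is extended by zero outside $\Gamma_c$. The concentrations $c=(c_1,c_2,c_3)$ of $A$, $B$, $C$ solve
$$\partial_tc-D\Delta c=-c_1c_2\,\mathbf k\ \text{ in }Q,\qquad D\partial_nc=(0,u\alpha,0)\ \text{ on }\Sigma,\qquad c(0)=c_0. \tag{2.3}$$
Weak solutions are unique [GV03, Appendix A.1.1]. The quantity $\int_\Omega\mathbf m\cdot c\,\mathrm dx$ is conserved. We therefore set
$$H=\Big\{y\in L^2(\Omega)^3:\int_\Omega\mathbf m\cdot y\,\mathrm dx=0\Big\}$$
and denote the orthogonal projection onto $H$ by $P$.

Throughout the paper we fix constants $0<u_a<u_b$ and a nonnegative initial state $\bar c_0\in L^\infty(\Omega)^3$ with $\bar c_{10}\not\equiv0$. A *nominal control* is an element $\bar u$ of
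$$U_{\mathsf{ad}}=\{u\in L^\infty(0,T):u_a\le u\le u_b\text{ a.e.}\}.$$
The *nominal trajectory* $\bar c$ solves (2.3) with data $(\bar c_0,\bar u)$. Constants $C$ may change from line to line. They may depend on the fixed data, on $\alpha$ and on the times $t_1,t_2$ below, but never on $\bar u$.

The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 2.2.** *The nominal trajectory exists on $[0,T]$, and $0\le\bar c_i\le C$. For $t_1>0$ we have, on $[t_1,T]\times\overline\Omega$,*
$$\bar c_1\ge1/C,\qquad\|\bar c_1\|_{C^{5/4,5/2}}\le C,\qquad|\bar c_2(t,x)-\bar c_2(t',x')|\le C\big(|t-t'|^{1/2}+|x-x'|^{1/2}\big). \tag{2.4}$$

The linearization of (2.3) along $\bar c$ reads
$$\partial_ty-D\Delta y+(\bar c_2y_1+\bar c_1y_2)\mathbf k=0,\qquad D\partial_ny=(0,v\alpha,0). \tag{2.5}$$

**Lemma 2.3.** *Let $I=[s,s']\subset[0,T]$, $y_0\in H$ and $v\in L^\infty(I)$. Suppose that $r=\|y_0\|+\|v\|_\infty\le1/C$. Then (2.3) has a solution on $I$ with $u=\bar u+v$ and $c(s)=\bar c(s)+y_0$. If $y$ solves (2.5) with $y(s)=y_0$, then*
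$$\sup_I\|c-\bar c\|+\|c-\bar c\|_{W(I)}\le Cr,\qquad\sup_I\|c-\bar c-y\|\le Cr^2.$$
*The constants do not depend on $I$.*

### 2.3. The controllability problem

**Definition 2.4.** *System (2.3) is* locally exactly controllable to nominal trajectories *if for all $0\le t_1<t_2\le T$ there are $\varepsilon,C>0$ with the following property. For every $\bar u\in U_{\mathsf{ad}}$ and every $c_0\in\bar c_0+H$ with $\|c_0-\bar c_0\|\le\varepsilon$, there is $v\in L^\infty(0,T)$ with*
$$\operatorname{supp}v\subset[t_1,t_2],\qquad\int_0^Tv\,\mathrm dt=0,\qquad\|v\|_\infty\le C\|c_0-\bar c_0\|,$$
*such that the solution with data $(c_0,\bar u+v)$ exists on $[0,T]$ and equals $\bar c$ on $[t_2,T]$.*

We use the frequencies
$$\omega_j=2^{4^j},\qquad\text{so that}\quad\omega_{j+1}=\omega_j^4,$$
and the directions $\mathbf e_j=(1,0)$ for odd $j$ and $\mathbf e_j=(0,1)$ for even $j$.

**Theorem 2.5.** *Let $d_1\ne d_3$, and let $\Gamma_c$ lie in a plane, identified with $\mathbb R^2$. Let $p_0:[0,T]\to\mathbb R^2$ be Lipschitz and let $\kappa,\delta>0$ be arbitrary. For $x\in\Gamma_c$ put*
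$$\alpha(t,x)=e^{-\kappa|x-p(t)|^2},\qquad p(t)=p_0(t)+\delta\sum_{j=1}^\infty\frac{\cos\omega_jt}{j!}\,\mathbf e_j. \tag{2.6}$$
*Then (2.3) is locally exactly controllable to nominal trajectories.*

**Theorem 2.6.** *There is a Hölder continuous function $\eta$ on $\mathbb R\times\Gamma$, depending only on $\Gamma$, with the following property. Let $d_1\ne d_3$ and $\delta>0$. Let $\alpha_0\ge0$ be Lipschitz on $[0,T]\times\overline{\Gamma_c}$, with $\alpha_0(t,\cdot)\not\equiv0$ for every $t$. Then (2.3) with $\alpha=\alpha_0e^{\delta\eta}$ is locally exactly controllable to nominal trajectories.*

The cost functional in [GV03] involves only $c_1$ and $c_2$. For this pair no condition on the coefficients remains.

**Corollary 2.7.** *Let $\alpha$ be as in Theorem 2.5 or 2.6, and let $d_1,d_2,k_1,k_2>0$ be arbitrary. Then the property in Definition 2.4 holds for the subsystem $(c_1,c_2)$, with $H$ replaced by $L^2(\Omega)^2$.*

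*Proof.* The subsystem does not involve $c_3$. We may thus take $d_3=2d_1$ and choose $c_{30}-\bar c_{30}$ as the constant for which $c_0-\bar c_0\in H$. □

**Remark 2.8.**

1) The correction does not change $\int_0^Tu\,\mathrm dt$, so the integral constraint of [GV03] is respected even when it is active. For small $\varepsilon$ the corrected intensity is positive. It belongs to $U_{\mathsf{ad}}$ if $\bar u$ keeps the distance $C\varepsilon$ from the bounds on $(t_1,t_2)$.

2) The condition $d_1\ne d_3$ is necessary. For $d_1=d_3$ the function $\mathbf m\cdot c$ solves an uncontrolled heat equation, so its terminal value determines its initial value. ♢

The perturbation of the nozzle cannot be omitted. The following result, proved in Appendix A.4, covers a circling nozzle as in [GV03, Section 5] when the reactants diffuse equally.

**Proposition 2.9.** *Let $d_1=d_2$. Suppose that $\alpha$ is independent of $t$, or that $\Omega$ is rotationally symmetric about an axis and every $\alpha(t,\cdot)$ is a rotation of $\alpha(0,\cdot)$ about it. Then for every $\bar u$ there are arbitrarily small perturbations of $\bar c_{20}$ for which no $u\in L^2(0,T)$ achieves $(c_1,c_2)(T)=(\bar c_1,\bar c_2)(T)$.*

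## 3. Analysis of the adjoint equations

The aim of this section is to recover the adjoint state from the boundary values of its second component.

### 3.1. Hypotheses on the shape function

It suffices to verify Definition 2.4 on a subinterval. We therefore assume $0<t_1<t_2<T$ and $t_2-t_1\le1$. For $I=[s,s+h]\subset[t_1,t_2]$ let
$$I_k=[s+kh/10,\ s+h-kh/10],\qquad k=1,\dots,4.$$
The adjoint system of (2.5) on $I$ is
$$-\partial_t\lambda-D\Delta\lambda=-\mu\,(\bar c_2,\bar c_1,0),\qquad\partial_n\lambda=0,\qquad\text{where }\mu=\mathbf k\cdot\lambda. \tag{3.1}$$
We call a solution *normalized* if $\|\lambda(s+h)\|\le1$. As shown in Appendix A.2, a normalized solution satisfies
$$\sup_I\|\lambda\|\le C,\qquad\|\lambda\|_{C^{5/4,5/2}(I_1\times\overline\Omega)}\le Ch^{-C}. \tag{3.2}$$
Here and below, constants are independent of $I$ and $\lambda$. The switching function and its distance from the constants are
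$$S(t)=\int_\Gamma\alpha(t,x)\lambda_2(t,x)\,\mathrm dx,\qquad[S]=\min_{\nu\in\mathbb R}\|S-\nu\|_{L^1(I)}.$$

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\int\chi=1$. Given a time $t_0$ and a frequency $\omega\ge1$, put $\tau=\omega^{-4/5}$ and
$$\widehat F^{\,l}=\frac1\tau\int F(t)\,\chi^{(l)}\Big(\frac{t-t_0}\tau\Big)e^{-i\omega t}\,\mathrm dt,\qquad\widehat F=\widehat F^{\,0}. \tag{3.3}$$
We call $(t_0-\tau,t_0+\tau)$ the *window*. Since $\omega\tau=\omega^{1/5}$, the transforms of a constant decay faster than any power of $\omega$.

We consider three hypotheses, for some nonempty open set $\Gamma_0\subset\Gamma_c$.

**(H1)** The function $\alpha(t,\cdot)$ is Lipschitz on $\Gamma_0$, uniformly in $t$.

**(H2)** There is $j_0$ such that the following holds for $j\ge j_0$ and $\omega=\omega_j$. For every $\bar u\in U_{\mathsf{ad}}$ and $(t,x)\in[t_1,t_2]\times\Gamma_0$ there is $(t_0,x_0)\in\Sigma$ with
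$$|t_0-t|+|x_0-x|\le\omega^{-1/200}\qquad\text{and}\qquad|\widehat{\bar u\alpha}(x_0)|\ge\omega^{-1/20}.$$

**(H3)** There is $C_0$ such that for all $\bar u$, all $I$, all normalized $\lambda$ and all $\ell\ge C_0/h$,
$$[S]\le e^{-\ell^{5/4}}\quad\Longrightarrow\quad|\lambda_2|\le e^{-\ell}\ \text{ on }I_2\times\Gamma_0.$$

Hypothesis (H2) says that no nominal control can make the flux smooth in time. Hypothesis (H3) says that the nozzle resolves the trace of $\lambda_2$.

### 3.2. The boundary layer expansion

Fix $r>0$. Let $\lambda$ be normalized, let the window lie in $I_1$, and let $x_0\in\Gamma$ satisfy $\Gamma\cap B_r(x_0)\subset\Gamma_0$. We put $g_0=\widehat{\bar u\alpha}(x_0)$ and write $\partial_n^2\mu=\nabla^2\mu[n,n]$.

**Proposition 3.1.** *Assume (H1). There is a constant $K_0\ne0$, depending only on $d_1,d_2,k_1$, such that*
$$\big|\omega^{5/2}\,\widehat{\lambda_2}(x_0)-K_0\,g_0\,\bar c_1(t_0,x_0)\,\mu(t_0,x_0)\big|\le Ch^{-C}\omega^{-1/10}. \tag{3.4}$$
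*If, in addition, $|\mu|\le\omega^{-3}$ on $\Gamma\cap B_r(x_0)$ for all times in the window, then*
$$|g_0\,\partial_n^2\mu(t_0,x_0)|\le Ch^{-C}\omega^{-1/10}. \tag{3.5}$$

For the proof we write $F=\mathcal O(a)$ if
$$|F|\le Ch^{-C}\big(1+\sqrt\omega\,|x-x_0|\big)^Ca$$
for all $x$ and all times in the window. In particular $|x-x_0|=\mathcal O(\omega^{-1/2})$. Also, a function which is $\mathcal O(1)$ and vanishes in a fixed neighborhood of $x_0$ is $\mathcal O(\omega^{-N})$ for every $N$.

Since $1+\sqrt\omega|y-x_0|\le(1+\sqrt\omega|x-x_0|)(1+\sqrt\omega|x-y|)$, the bound (2.2) gives the rule
$$(\pm i\omega-d\Delta)w=\mathcal O(a),\quad d\,\partial_nw=\mathcal O(a')\quad\Longrightarrow\quad w=\mathcal O(\omega^{-1}a+\omega^{-1/2}a'). \tag{3.6}$$

**Lemma 3.2.** *Let $w=\mathcal O(1)$ solve $\pm\partial_tw-d\Delta w=f$, $d\,\partial_nw=g$, and let $\sigma>0$. Suppose that $\widehat f^{\,l}=\mathcal O(\omega^{1-\sigma})$ and $\widehat g^{\,l}=\mathcal O(\omega^{1/2-\sigma})$ for each $l$. Then $\widehat w^{\,l}=\mathcal O(\omega^{-\sigma})$ for each $l$, and*
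$$(\pm i\omega-d\Delta)\widehat w=\widehat f+\mathcal O(\omega^{4/5-\sigma}),\qquad d\,\partial_n\widehat w=\widehat g.$$

*Proof.* Integration by parts in time yields
$$(\pm i\omega-d\Delta)\widehat w^{\,l}=\widehat f^{\,l}\pm\omega^{4/5}\,\widehat w^{\,l+1},\qquad d\,\partial_n\widehat w^{\,l}=\widehat g^{\,l}.$$
If each $\widehat w^{\,l}$ is $\mathcal O(\omega^{-\sigma'})$, then by (3.6) each is $\mathcal O(\omega^{-\sigma}+\omega^{-\sigma'-1/5})$. Starting from $\sigma'=0$, we reach $\sigma$ in finitely many steps. □

*Proof of Proposition 3.1.* We omit the bars on $\bar c$ and put $c_*=c_1(t_0,x_0)$ and $\mu_*=\mu(t_0,x_0)$. Let $z\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$. Put $Z=\sqrt\omega\,z$, so that $Z=\mathcal O(1)$. Let $\Phi,\Phi_\pm,\Psi,\Theta$ be the exponentially decaying solutions on $[0,\infty)$ of
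$$\begin{aligned}
i\Phi-d_2\Phi''&=0,&-d_2\Phi'(0)&=1,\\
\pm i\Phi_\pm-d_1\Phi_\pm''&=\Phi,&\Phi_\pm'(0)&=0,\\
-i\Psi-d_2\Psi''&=\Phi_++\Phi_-,&\Psi'(0)&=0,\\
-i\Theta-d_1\Theta''&=Z^2\Phi,&\Theta'(0)&=0.
\end{aligned}$$
Each of these profiles $F$ satisfies
$$\Delta[F(Z)]=\omega F''(Z)+\mathcal O(\omega^{1/2}),\qquad\partial_n[F(Z)]=-\sqrt\omega\,F'(0).$$
In each step below we first apply Lemma 3.2. We then apply (3.6) to the difference between the transform and its claimed leading term.

*Step 1: the layer of $c_2$.* The source and the flux of $c_2$ are bounded, so Lemma 3.2 applies with $\sigma=1/2$. By (H1) we have $\widehat{\bar u\alpha}=g_0+\mathcal O(\omega^{-1/2})$ on $\Gamma$. Hence
$$\widehat{c_2}^{\,l}=\mathcal O(\omega^{-1/2}),\qquad\widehat{c_2}=\omega^{-1/2}\big(g_0\Phi(Z)+\mathcal O(\omega^{-1/5})\big). \tag{3.7}$$

*Step 2: the layers of $c_1$ and $\lambda_1$.* The functions $F=c_1$ and $F=\mu$ are Lipschitz in $(t,x)$ by (2.4) and (3.2). Therefore
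$$\widehat{Fc_2}^{\,l}=F(t_0,\cdot)\,\widehat{c_2}^{\,l}+\mathcal O(\tau)=F(t_0,x_0)\,\widehat{c_2}^{\,l}+\mathcal O(\omega^{-4/5}).$$
Lemma 3.2 with $\sigma=3/2$ shows that $\widehat{c_1}^{\,l}$ and $\widehat{\lambda_1}^{\,l}$ are $\mathcal O(\omega^{-3/2})$. Moreover,
$$\begin{aligned}
\widehat{c_1}&=-\omega^{-3/2}\big(k_1c_*g_0\Phi_+(Z)+\mathcal O(\omega^{-1/5})\big),\\
\widehat{\lambda_1}&=-\omega^{-3/2}\big(\mu_*g_0\Phi_-(Z)+\mathcal O(\omega^{-1/5})\big).
\end{aligned} \tag{3.8}$$

*Step 3: the layer of $\lambda_2$.* The source $-c_1\mu$ of $\lambda_2$ is Lipschitz in time, so its transforms are $\mathcal O(\tau)$. The equation for $\lambda_3$ has no source. Lemma 3.2 gives $\widehat{\lambda_2}^{\,l}=\mathcal O(\omega^{-9/5})$ and $\widehat{\lambda_3}^{\,l}=\mathcal O(\omega^{-3})$, whence
$$\widehat\mu^{\,l}=k_1\widehat{\lambda_1}^{\,l}+\mathcal O(\omega^{-9/5}). \tag{3.9}$$
Since $(c_1-c_1(t_0))(\mu-\mu(t_0))=\mathcal O(\tau^2)$, we have
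$$\widehat{c_1\mu}^{\,l}=c_1(t_0)\,\widehat\mu^{\,l}+\mu(t_0)\,\widehat{c_1}^{\,l}+\mathcal O(\omega^{-8/5})=\mathcal O(\omega^{-3/2}).$$
For $l=0$, formulas (3.8) and (3.9) turn this into
$$\widehat{c_1\mu}=-\omega^{-3/2}\big(k_1c_*\mu_*g_0(\Phi_++\Phi_-)(Z)+\mathcal O(\omega^{-1/10})\big).$$
Using Lemma 3.2 with $\sigma=5/2$, we obtain
$$\widehat{\lambda_2}=\omega^{-5/2}\big(k_1c_*\mu_*g_0\Psi(Z)+\mathcal O(\omega^{-1/10})\big).$$
At $x=x_0$ this is (3.4) with $K_0=k_1\Psi(0)$.

To see that $K_0\ne0$, multiply the equation for $\Psi$ by $\overline\Phi$ and integrate by parts twice. This gives $\Psi(0)=\int_0^\infty\overline\Phi\,(\Phi_++\Phi_-)$. Now insert $\Phi=\pm i\Phi_\pm-d_1\Phi_\pm''$ into the two terms. We find
$$\operatorname{Re}\Psi(0)=d_1\int_0^\infty|\Phi_+'|^2+|\Phi_-'|^2\,\mathrm dZ>0.$$

*Step 4: proof of (3.5).* Put $\mu_{**}=\partial_n^2\mu(t_0,x_0)$. We apply Taylor's formula along the normals to $\Gamma$. The trace of $\mu$ is at most $\omega^{-3}$ near $x_0$, its normal derivative vanishes, and $\nabla^2\mu$ is Hölder continuous by (3.2). Hence
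$$\mu=\tfrac12z^2\big(\mu_{**}+\mathcal O(\tau^{1/4}+\omega^{-1/4})\big)+\mathcal O(\omega^{-3})=\tfrac12\omega^{-1}\mu_{**}Z^2+\mathcal O(\omega^{-6/5}).$$
We insert this into the last term of $c_2\mu=c_2(t_0)\mu+(c_2-c_2(t_0))\mu$. As $c_2-c_2(t_0)=\mathcal O(\omega^{-2/5})$ by (2.4), it follows that
$$\widehat{c_2\mu}^{\,l}=c_2(t_0)\,\widehat\mu^{\,l}+\tfrac12\omega^{-1}\mu_{**}Z^2\,\widehat{c_2}^{\,l}+\mathcal O(\omega^{-8/5}). \tag{3.10}$$
The right-hand side is $\mathcal O(\omega^{-3/2})$, so Lemma 3.2 now gives $\widehat{\lambda_1}^{\,l}=\mathcal O(\omega^{-5/2})$. By (3.9), the first term on the right of (3.10) can then be absorbed in the remainder. With (3.7) we conclude that
$$\widehat{\lambda_1}=-\omega^{-5/2}\big(\tfrac12\mu_{**}g_0\Theta(Z)+\mathcal O(\omega^{-1/10})\big).$$
On the other hand, the assumption on $\mu$ and (3.4) give
$$k_1\widehat{\lambda_1}(x_0)=\big(\widehat\mu-k_2\widehat{\lambda_2}+k_3\widehat{\lambda_3}\big)(x_0)=\mathcal O(\omega^{-5/2-1/10}).$$

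It remains to check that $\Theta(0)\ne0$. Let $E$ be the decaying solution of $-iE-d_1E''=0$ with $-d_1E'(0)=1$. As in Step 3, $\Theta(0)=\int_0^\infty Z^2\Phi E\,\mathrm dZ$. The product $\Phi E$ is a nonzero multiple of $e^{-qZ}$ with $\operatorname{Re}q>0$. Thus $\Theta(0)$ is a nonzero multiple of $2q^{-3}$. □

### 3.3. Observability from one component

**Proposition 3.3.** *Assume (H1), (H2) and $d_1\ne d_3$. There is $b\in(0,1)$ such that for all normalized $\lambda$ and all $\theta>0$,*
$$|\lambda_2|\le\theta\ \text{ on }I_2\times\Gamma_0\quad\Longrightarrow\quad\|P\lambda(s)\|\le e^{C/h}\theta^b.$$

*Proof.* By (3.2) we may assume $\theta\le e^{-C_1/h}$ with $C_1$ large. Factors $Ch^{-C}$ can then be absorbed by lowering a positive power of $\theta$. Also, the distances $\tau$ and $\omega^{-1/200}$ below are as small compared with $h$ as we wish. Fix nonempty open sets $\Gamma_2\Subset\Gamma_1\Subset\Gamma_0$. The numbers $b_1,b_2,b\in(0,1)$ below are absolute constants.

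Choose $\omega=\omega_j$ with $\omega^3\le1/\theta<\omega^{12}$. For $(t,x)\in I_3\times\Gamma_1$ take $(t_0,x_0)$ from (H2). Its window lies in $I_2$, so $|\widehat{\lambda_2}(x_0)|\le\omega^{-3}$. From (3.4) and $\bar c_1\ge1/C$ we get $|\mu(t_0,x_0)|\le Ch^{-C}\omega^{-1/20}$. By (3.2),
$$|\mu|\le Ch^{-C}\omega^{-1/200}\le\theta^{b_1}\quad\text{on }I_3\times\Gamma_1.$$

Next choose a new $\omega=\omega_j$ with $\omega^3\le\theta^{-b_1}<\omega^{12}$. The same argument, with (3.5) in place of (3.4), gives
$$|\partial_n^2\mu|\le\theta^{b_2}\quad\text{on }I_4\times\Gamma_2.$$
Interpolation between the bounds for the traces and (3.2) yields, on the same set,
$$|\partial_t\mu|+|\partial_t\lambda_2|+|\Delta_\Gamma\mu|\le Ch^{-C}\theta^{b_1/5}.$$
On $\Gamma$ we have $\Delta\mu=\partial_n^2\mu+\Delta_\Gamma\mu$, because $\partial_n\mu=0$. From (3.1) we compute
$$\Delta\mu=k_3\Big(\frac1{d_3}-\frac1{d_1}\Big)\partial_t\lambda_3-\frac{\partial_t\mu}{d_1}+k_2\Big(\frac1{d_1}-\frac1{d_2}\Big)\partial_t\lambda_2+\Big(\frac{k_1\bar c_2}{d_1}+\frac{k_2\bar c_1}{d_2}\Big)\mu.$$
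Since $d_1\ne d_3$, it follows that $|\partial_t\lambda_3|\le\theta^b$ on $I_4\times\Gamma_2$ for some $b\le b_1$.

The function $\partial_t\lambda_3=-d_3\Delta\lambda_3$ solves a backward heat equation with Neumann condition. Lemma 2.1 on the right half of $I_4$ gives $\|\Delta\lambda_3(t)\|\le e^{C/h}\theta^b$ for $t\le s+h/2$. Let $a$ be the mean value of $\lambda_3$, which is constant in time. By elliptic regularity, $|\lambda_3-a|\le e^{C/h}\theta^b$ on $[s,s+h/2]\times\overline\Omega$.

As $\mathbf k\cdot\mathbf m=0$, the function $\tilde\lambda=\lambda-(a/k_1)\mathbf m$ solves (3.1) with the same $\mu$ and the same second component. Hence all three components of $\tilde\lambda$ are bounded by $e^{C/h}\theta^b$ on $\Gamma_2$ during the left half of $I_4$. Lemma 2.1 and the energy estimate give $\|\tilde\lambda(s)\|\le e^{C/h}\theta^b$. Since $P\tilde\lambda=P\lambda$, the claim follows. □

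## 4. Construction of the control

We now turn the estimate of Section 3 into a control for the nonlinear system.

**Theorem 4.1.** *Assume (H1)–(H3) and $d_1\ne d_3$. Then the property in Definition 2.4 holds for the interval $[t_1,t_2]$.*

*Proof. Step 1: an observability inequality.* We claim that there are $C_2\ge2$ and $C_3>0$ such that for $\ell\ge C_2/h$ every solution of (3.1) satisfies
$$\|P\lambda(s)\|\le N(\ell)\,[S]+e^{-\ell}\|\lambda(s+h)\|,\qquad N(\ell)=e^{C_3\ell^{5/4}}. \tag{4.1}$$
By homogeneity let $\|\lambda(s+h)\|=1$, and put $L=2\ell/b$. If $[S]\le e^{-L^{5/4}}$, then (H3) and Proposition 3.3 give $\|P\lambda(s)\|\le e^{C/h-2\ell}\le e^{-\ell}$. Otherwise $\|P\lambda(s)\|\le C\le Ce^{L^{5/4}}[S]$.

*Step 2: approximate control of the linearization.* Let $y_0\in H$. Consider all $v\in L^\infty(I)$ with
$$\int_Iv\,\mathrm dt=0,\qquad\|v\|_\infty\le N(\ell)\|y_0\|. \tag{4.2}$$
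The corresponding final states $y(s+h)$ of (2.5) with $y(s)=y_0$ form a convex, weakly compact set. Let $y_*$ be its element of least norm, and solve (3.1) with $\lambda(s+h)=y_*$. By duality,
$$\langle y(s+h),y_*\rangle=\langle y_0,P\lambda(s)\rangle+\int_IvS\,\mathrm dt.$$
The minimum of the left-hand side over (4.2) is $\|y_*\|^2$. The minimum of the last integral is $-N(\ell)\|y_0\|\,[S]$. Thus (4.1) yields $\|y_*\|^2\le e^{-\ell}\|y_0\|\|y_*\|$. Consequently, some $v$ satisfying (4.2) achieves
$$\|y(s+h)\|\le e^{-\ell}\|y_0\|. \tag{4.3}$$

*Step 3: iteration.* On $[0,t_1]$ we take $v=0$. By Lemma 2.3,
$$\varepsilon_1:=\|c(t_1)-\bar c(t_1)\|\le C\|c_0-\bar c_0\|.$$
Divide $[t_1,t_2)$ into consecutive intervals $[s_k,s_{k+1})$ of length $h_k=h_1k^{-2}$, $k\ge1$. Put
$$\ell_k=C_2/h_k\ge2k^2,\qquad N_k=N(\ell_k),\qquad\varepsilon_{k+1}=2e^{-\ell_k}\varepsilon_k.$$
Then $\varepsilon_k\le\varepsilon_1e^{-(k-1)^3/3}$, whereas $e^{\ell_k}N_k^2\le e^{Ck^{5/2}}$. Therefore
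$$\sum_{k\ge1}e^{\ell_k}N_k^2\,\varepsilon_k\le C\varepsilon_1. \tag{4.4}$$

Suppose that $c$ has been constructed up to time $s_k$, and that $y_0=c(s_k)-\bar c(s_k)$ has norm at most $\varepsilon_k$. By the conservation law, $y_0\in H$. On $[s_k,s_{k+1}]$ we use the control of Step 2 with $\ell=\ell_k$. If $\varepsilon_1$ is below a threshold independent of $k$, then (4.4), Lemma 2.3 and (4.3) give
$$\|c(s_{k+1})-\bar c(s_{k+1})\|\le e^{-\ell_k}\varepsilon_k+CN_k^2\varepsilon_k^2\le\varepsilon_{k+1}.$$

This defines $v$ on $[t_1,t_2)$, with integral zero and $\|v\|_\infty\le\sup_kN_k\varepsilon_k\le C\varepsilon_1$. On the $k$th interval, the norms of $c-\bar c$ in Lemma 2.3 are at most $CN_k\varepsilon_k$, which is summable. Hence $c\in W(0,t_2)^3$ and $c(t_2)=\bar c(t_2)$. We take $v=0$ afterwards. □

Inequality (4.1) also has a consequence for the optimal control problem of [GV03] when the control cost is dropped.

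**Corollary 4.2.** *Let $\alpha$ be as in Theorem 2.5 or 2.6, and let $\beta_i\ge0$ and $c_{iT}\in L^2(\Omega)$. Suppose that $\bar u$ minimizes*
$$J=\frac12\sum_{i=1}^2\beta_i\|c_i(T)-c_{iT}\|^2$$
*over all $u\in U_{\mathsf{ad}}$ with $\int_0^Tu\,\mathrm dt\le u_c$, for the initial state $\bar c_0$. If the minimum is positive, then $\bar u\in\{u_a,u_b\}$ almost everywhere on an open dense subset of $(0,T)$.*

*Proof.* We may take $d_3\ne d_1$. Solve (3.1) on $[0,T]$ with $\lambda_i(T)=\beta_i(\bar c_i(T)-c_{iT})$ for $i=1,2$ and $\lambda_3=0$. Then $S$ is the gradient of the reduced cost, and it is continuous on $(0,T)$. Variations with integral zero show that there is $\nu\in[-\infty,\infty]$ with $\bar u=u_a$ a.e. on $\{S>\nu\}$ and $\bar u=u_b$ a.e. on $\{S<\nu\}$.

Suppose that $S=\nu$ on an interval. By Section 5, (H1)–(H3) hold on a subinterval. Letting $\ell\to\infty$ in (4.1) gives $P\lambda(s)=0$ for some $s$. Since $\lambda_3=0$, this means $\lambda(s)=0$. Backward uniqueness for parabolic systems with bounded potentials [BT73] gives $\lambda(T)=0$. Hence $J=0$, a contradiction. □

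## 5. The two nozzles

By Theorem 4.1, it remains to verify (H1)–(H3) for the two shape functions. In the proofs of (H3) we take $C_0$ large. Then $\ell$ is large, and the bound $Ch^{-C}$ in (3.2) is at most $\ell^C$. We denote by $\nu$ the minimizing constant in $[S]$. As $|S|\le\ell^C$ on $I_1$ and $[S]\le1$, we have $|\nu|\le\ell^C$. In both proofs of (H3), the frequency $\omega=\omega_j$ is chosen by
$$\omega\le e^{\ell^{5/4}}<\omega^4,\qquad\text{so that}\quad[S]\le\omega^{-1}\quad\text{and}\quad j\le C\log\ell. \tag{5.1}$$

### 5.1. The trembling Gaussian nozzle

Choose coordinates and $r\le1/4$ such that $\Omega\cap B_{4r}=B_{4r}\cap\{x_3>0\}$ and $\Gamma\cap B_{4r}\subset\Gamma_c$. Put $\Gamma_0=\Gamma\cap B_{r/2}$. To undo the Gaussian averaging we need tangential analyticity, which is proved in Appendix B.1.

**Lemma 5.1.** *Let $\alpha$ be given by (2.6), let $\lambda$ be normalized, and let $\xi$ be a unit vector parallel to $\Gamma_c$. Then $|\partial_\xi^k\lambda_2|\le e^{C/h}C^kk!$ on $I_2\times(\Gamma\cap B_r)$ for all $k\ge0$.*

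*Proof of Theorem 2.5.* Hypothesis (H1) is clear. Put $a_j=\delta/j!$, and let $p_j$ be the path (2.6) truncated after the $j$th term. Its Lipschitz constant is at most $C\omega_j$, and $|p-p_j|\le2a_j/j$.

*Verification of (H2).* Let $\omega=\omega_j$, let $t_0$ be the given time, and put $q=p_{j-1}(t_0)$. On the window, $p_{j-1}$ varies by at most $C\omega^{1/4}\tau$. Hence
$$\tilde p(t):=p(t)-q=a_j\big(\mathbf e_j\cos\omega t+O(1/j)\big).$$
For $x\in\Gamma_c$ consider
$$F(x)=e^{\kappa|x-q|^2}\operatorname{Re}\widehat{\bar u\alpha}(x)=\frac1\tau\int\bar u\,e^{2\kappa(x-q)\cdot\tilde p-\kappa|\tilde p|^2}\,\chi\Big(\frac{t-t_0}\tau\Big)\cos\omega t\,\mathrm dt.$$
The exponential under the integral is $1+O(a_j)$. For large $j$ we therefore have
$$\mathbf e_j\cdot\nabla F=2\kappa a_j\Big(\frac1\tau\int\bar u\,\chi\Big(\frac{t-t_0}\tau\Big)\cos^2\omega t\,\mathrm dt+O(1/j)\Big)\ge\frac{\kappa u_a}2\,a_j.$$
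Given $x\in\Gamma_0$, one of the two points $x_0\in\{x,\ x+\omega^{-1/40}\mathbf e_j\}$ thus satisfies $|\widehat{\bar u\alpha}(x_0)|\ge a_j\omega^{-1/40}/C$. For large $j$ this exceeds $\omega^{-1/20}$.

*Verification of (H3).* Fix $(t_0,x_0)\in I_2\times\Gamma_0$ and choose $\omega=\omega_j$ by (5.1). The function
$$E(q)=\int_{\Gamma_c}e^{-\kappa(x-q)\cdot(x-q)}\lambda_2(t_0,x)\,\mathrm dx-\nu,\qquad q\in\mathbb C^2,$$
is entire, and $|E(q)|\le\ell^Ce^{\kappa|\operatorname{Im}q|^2}$. On $\mathbb R^2$ it has Lipschitz constant $\ell^C$.

*Step 1: $E$ is small on a square.* Let $\operatorname{av}$ denote the mean over $[t_0,t_0+\omega^{-1/2}]\subset I_1$. By (3.2) and (5.1),
$$\operatorname{av}|E(p(t))|\le\omega^{1/2}[S]+\ell^C\omega^{-1/2}\le\ell^C\omega^{-1/2}.$$
Let $\vartheta_1,\vartheta_2,\dots$ be independent uniformly distributed angles, and define
$$F_i(q)=\mathbb E\,\Big|E\Big(q+\sum_{k>i}a_k\mathbf e_k\cos\vartheta_k\Big)\Big|,\qquad q\in\mathbb R^2.$$
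Then $F_{i-1}(q)$ is the mean of $F_i(q+a_i\mathbf e_i\cos\vartheta)$ over $\vartheta$. For $i\ge j$, cut the time interval into periods of $\cos\omega_it$ and one remainder. On each period, $p_{i-1}$ varies by at most $C\omega_{i-1}/\omega_i$. This gives
$$\big|\operatorname{av}F_i(p_i(t))-\operatorname{av}F_{i-1}(p_{i-1}(t))\big|\le\ell^C\,\frac{\omega_{i-1}+\omega^{1/2}}{\omega_i}.$$
We sum over $i\ge j$ and note that $F_i(p_i(t))\to|E(p(t))|$ uniformly. Since $p_{j-1}$ varies by at most $C\omega^{-1/4}$ on the whole interval, we obtain
$$F_{j-1}(p_{j-1}(t_0))\le\ell^C\omega^{-1/4}.$$

Fixing suitable values of $\vartheta_k$ for $k\ge j+2$, we find $q_*\in\mathbb R^2$ with $|q_*|\le C$ and
$$\mathbb E\,\big|E(q_*+a_j\mathbf e_j\cos\vartheta_j+a_{j+1}\mathbf e_{j+1}\cos\vartheta_{j+1})\big|\le\ell^C\omega^{-1/4}.$$
Put $a=a_{j+1}$. By (5.1), $\log(1/a)\le C(\log\ell)^2$. The random point above has a density which is at least $1$ on the square $q_*+[-a,a]^2$. Averaging over subsquares of side $\omega^{-1/12}\le a$ and using the Lipschitz bound, we get
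$$|E|\le\ell^C\omega^{-1/12}\le e^{-\ell^{5/4}/50}\quad\text{on }q_*+[-a,a]^2.$$

*Step 2: the moments of $\lambda_2$ are small.* Let $R=\ell^{3/5}$. In the disc of radius $2R$ slit along $[-a,a]$, the harmonic measure of the slit is at least $1/(C\log(R/a))$ at all points of modulus at most $R$. We apply the two-constants theorem in each of the two variables. On the polydisc of radius $R$ about $q_*$ this gives
$$|E|\le\exp\Big(C\ell^{6/5}-\frac{\ell^{5/4}}{C(\log\ell)^4}\Big)\le e^{-\ell^{6/5}}.$$
At the real point $q_*+(R,0)$, the integral in the definition of $E$ has modulus at most $\ell^Ce^{-\kappa R^2/2}$. Hence $|\nu|\le e^{-\ell^{6/5}/C}$.

Put $f(x)=e^{-\kappa|x|^2}(\mathbf 1_{\Gamma_c}\lambda_2)(t_0,x_0+x)$ for $x\in\mathbb R^2$. Then
$$\int e^{2\kappa x\cdot q}f(x)\,\mathrm dx=e^{\kappa q\cdot q}\big(E(x_0+q)+\nu\big).$$
Cauchy's estimates at $q=0$ yield
$$\Big|\int|x|^{2k}f(x)\,\mathrm dx\Big|\le2^k(2k)!\,e^{-\ell^{6/5}/C}. \tag{5.2}$$

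*Step 3: from moments to a point value.* Let $\phi(\varrho)$ be the mean of $f$ over the circle $|x|^2=\varrho$, and set
$$\mathcal C(w)=\int\frac{f(x)}{w-|x|^2}\,\mathrm dx=\pi\int_0^\infty\frac{\phi(\varrho)}{w-\varrho}\,\mathrm d\varrho.$$
For $|w|\ge2+2(\operatorname{diam}\Omega)^2$ we expand in powers of $1/w$. We use (5.2) for $k\le\ell^{7/6}$ and the bound $|f|\le\ell^C$ for the remaining terms. This gives $|\mathcal C(w)|\le e^{-\ell^{7/6}/C}$ for these $w$.

By Lemma 5.1, the circular mean of $f$ is an even analytic function of the radius near zero. Thus $\phi$ extends holomorphically to a fixed disc $|\varrho|<4\varrho_0$, where $|\phi|\le e^{C\ell}$. Deform the part $[\varrho_0/2,7\varrho_0/2]$ of the path of integration into a semicircle. This continues $\mathcal C$ from each half-plane $\{\pm\operatorname{Im}w>\varrho_0/2\}$ to the disc $|w-2\varrho_0|<\varrho_0$. The continuations $\mathcal C_\pm$ are bounded by $e^{C\ell}$, and $\mathcal C_--\mathcal C_+=2\pi^2i\,\phi$ on this disc.

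The three-circles theorem, applied along fixed chains of discs, now gives
$$|\mathcal C_\pm(w)|\le e^{C\ell-\ell^{7/6}/C}\quad\text{for }|w-2\varrho_0|\le\varrho_0/2.$$
A bound of the same form follows for $\phi$ on this disc, and a further chain carries it to $\varrho=0$. Hence $|\lambda_2(t_0,x_0)|=|\phi(0)|\le e^{-\ell}$ for large $\ell$. □

### 5.2. The modulated nozzle

*Proof of Theorem 2.6.* Let $r_j=\omega_j^{-1/100}$. Choose an $r_j$-net of $\Gamma$ with at most $Cr_j^{-2}$ points. Let $q_j:\mathbb R\to\mathbb R^3$ run through a closed polygon containing these points, with period $r_j$ and speed at most $Cr_j^{-3}$. Define
$$\psi_j(t,x)=\max\Big\{0,\,1-\frac{|x-q_j(t)|}{r_j}\Big\},\qquad\eta(t,x)=\sum_{j=1}^\infty r_j^2\,\psi_j(t,x)\cos\omega_jt.$$
The $j$th term is bounded by $\omega_j^{-1/50}$. Its Lipschitz constant is at most $r_j$ in $x$ and at most $C\omega_j^{49/50}$ in $t$. Hence $\eta$ is Lipschitz in $x$ and Hölder continuous in $t$, and (H1) holds.

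After shrinking $[t_1,t_2]$, we find an open set $\Gamma_0\Subset\Gamma_c$ such that $\alpha_0\ge1/C$ near $[t_1,t_2]\times\overline{\Gamma_0}$. Let $(t,x)\in[t_1,t_2]\times\Gamma_0$, let $j$ be large, and write $\omega=\omega_j$ and $r=r_j$. Choose $t_0$ with $|t_0-t|\le r$ such that $x_1=q_j(t_0)$ lies on $\Gamma$ and $|x_1-x|\le r$. Put $\psi=\psi_j(t_0,\cdot)$. Let $a$ be the value at time $t_0$ of the shape function obtained by keeping only the first $j-1$ terms of $\eta$.

The terms after the $j$th are $O(r^8)$. Freezing the slowly varying factors on the window costs $O(\omega^{1/4}\tau)$, which is also $O(r^8)$. So for times $t'$ in the window,
$$\alpha(t',\cdot)=a\big(1+\delta r^2\psi\cos\omega t'\big)+O(r^4\psi+r^8)\quad\text{on }\Gamma. \tag{5.3}$$

*Verification of (H2).* Near $x$ we have $a\ge1/C$, and (5.3) gives
$$\widehat{\bar u\alpha}/a=\widehat{\bar u}+\delta r^2\psi\,\widehat{\bar u\cos\omega t}+O(r^4).$$
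Here $\widehat{\bar u}$ does not depend on the boundary point, and $\operatorname{Re}\widehat{\bar u\cos\omega t}\ge u_a/3$. Compare the point $x_1$, where $\psi=1$, with a point of $\Gamma$ at distance $r$ from $x_1$, where $\psi=0$. At one of the two we have $|\widehat{\bar u\alpha}|\ge r^2/C\ge\omega^{-1/20}$. Since $3r\le\omega^{-1/200}$, this proves (H2).

*Verification of (H3).* Let $t\in I_2$ and choose $j$ by (5.1). From (5.3) and (3.2) we obtain
$$\widehat S=\frac{\delta r^2}2\int_\Gamma a\,\psi\,\lambda_2(t_0,\cdot)\,\mathrm dx+O(\ell^Cr^6).$$
On the other hand,
$$|\widehat S|\le C\tau^{-1}[S]+C|\nu|\omega^{-1}\le\ell^Cr^6.$$
The weight $a\psi$ is nonnegative, has mass at least $r^2/C$, and is supported within distance $2r$ of $x$. With (3.2) it follows that $|\lambda_2(t,x)|\le\ell^Cr$. By (5.1), $r\le e^{-\ell^{5/4}/400}$, so this is at most $e^{-\ell}$ for large $\ell$. □

## 6. Conclusion

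After an arbitrarily small perturbation of the nozzle, one scalar boundary input steers the reaction $A+B\to C$ exactly onto any nominal trajectory, from nearby initial states and in any time. For the two reactants this holds for all coefficients. For all three substances it holds, subject to the conservation law, precisely when $d_1\ne d_3$. The key is formula (3.4), by which the reaction term makes the uncontrolled species visible at the boundary.

The results are local and are proved for smooth domains, so the edges of the annular cylinder in [GV03] would have to be rounded. They also rely on the irregularity of the perturbation in time. Whether a smooth path of the Gaussian nozzle can have the same effect is not decided here.

## Appendix A. Proofs for Section 2

### A.1. Proof of Lemma 2.1

Push $\Gamma$ outwards on a compact part of $\Gamma'$. This gives a smooth domain $\tilde\Omega\supset\Omega$ which contains a ball $B\Subset\tilde\Omega\setminus\overline\Omega$. Extend $V$ by zero.

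We use the following Carleman estimate; see [FI96] and [FGGP06, Theorem 1]. There are a constant $C$ and a smooth positive function $\beta$ on the closure of $\tilde\Omega$ such that
$$\int_0^h\!\!\int_{\tilde\Omega}e^{-2\gamma\beta}\gamma^3|\psi|^2\le C\int_0^h\!\!\int_{\tilde\Omega}e^{-2\gamma\beta}|\partial_t\psi+\Delta\psi|^2+C\int_0^h\!\!\int_Be^{-2\gamma\beta}\gamma^3|\psi|^2$$
whenever $\partial_n\psi=0$ and $\gamma(t)=\sigma/(t(h-t))$ with $\sigma\ge C(h+h^2)$.

By a rescaling of time, the estimate holds with the same weight for each operator $\partial_t+d_i\Delta$. We add these estimates and absorb $V$ by taking $\sigma=C'h$ with $C'$ large. By the energy estimate and duality, the Neumann system
$$\partial_ty-D\Delta y+V^{\mathsf T}y=f\mathbf 1_B\quad\text{in }\tilde\Omega$$
is then null controllable in every time $h\le1$, with cost $e^{C/h}$.

Start this system in $\Omega$ from $y(0)=\varphi(0)$, without control. At time $h/2$ the state has $H^1$-norm at most $Ch^{-1/2}\|\varphi(0)\|$. Extend it to $H^1(\tilde\Omega)$ and steer it to zero at time $h$. The controlled solution lies in $L^2(h/2,h;H^2(\tilde\Omega))$. Its restriction to $\Omega$ has Neumann data $g=D\partial_ny$ supported in $\Gamma'$, with $\|g\|_{L^2}\le e^{C/h}\|\varphi(0)\|$. The claim follows from
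$$\|\varphi(0)\|^2=-\int_0^h\!\int_{\Gamma'}g\cdot\varphi\,\mathrm dx\,\mathrm dt.\qquad\square$$

### A.2. Proof of Lemma 2.2 and of (3.2)

By (2.1), $\int_\Gamma K(t,x,y)\,\mathrm dy\le Ct^{-1/2}$ for bounded $t$. Duhamel's formula and a contraction in $L^\infty$ therefore give a local solution. It is nonnegative by the maximum principle. Hence $\bar c_1$ and $\bar c_2$ lie below the solutions of the equations without reaction. All three components are thus bounded, and the solution is global. Comparison also gives
$$\bar c_1(t)\ge e^{-Ct}e^{td_1\Delta}\bar c_{10}\ge1/C\quad\text{for }t\ge t_1.$$

The integrals of $|\partial_tK|$ and $|\nabla_xK|$ over $\Gamma$ or $\Omega$ are at most $Ct^{-3/2}$ and $Ct^{-1}$, respectively. Inserted into Duhamel's formula, they give the Hölder estimate in (2.4) for both $\bar c_1$ and $\bar c_2$ on $[t_1/2,T]$. The function $\bar c_1$ has zero flux and a Hölder continuous source. The Schauder estimates [LSU68, Chapter IV] therefore bound it in $C^{5/4,5/2}$.

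For normalized $\lambda$, the energy estimate gives $\|\lambda(t)\|\le C$. Duhamel's formula and (2.1) then give $\|\lambda(t)\|_\infty\le C(s+h-t)^{-3/4}$. Now multiply $\lambda$ by cut-off functions in time, and apply the Hölder and Schauder estimates as before. Each step costs a power of $1/h$, and (3.2) follows. □

### A.3. Proof of Lemma 2.3

The difference $w=c-\bar c$ has to solve (2.5) with the additional source $-w_1w_2\mathbf k$. Let $X=C(I;L^2(\Omega))\cap L^2(I;H^1(\Omega))$. Since $\bar c$ is bounded, the solution of (2.5) with a source $f$ satisfies
$$\|y\|_X+\|y\|_{W(I)}\le C\big(\|y(s)\|+\|v\|_\infty+\|f\|_{L^2(I;H^1(\Omega)')}\big),$$
uniformly in $I$. By Hölder's inequality and the embedding $H^1(\Omega)\subset L^6(\Omega)$,
$$\|w_1\tilde w_2\|_{L^2(I;H^1(\Omega)')}\le C\|w_1\|_{C(I;L^2(\Omega))}\|\tilde w_2\|_{L^2(I;L^3(\Omega))}\le C\|w\|_X\|\tilde w\|_X.$$
For small $r$, the contraction principle in a ball of radius $Cr$ in $X$ gives the solution and both estimates. □

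### A.4. Proof of Proposition 2.9

Let $v=u-\bar u$ and $w=k_1(c_2-\bar c_2)-k_2(c_1-\bar c_1)$. Then $\partial_tw=d_1\Delta w$ and $d_1\partial_nw=k_1v\alpha$. Let $(\nu_n,\varphi_n)_{n\ge1}$ be orthonormal Neumann eigenpairs of $-d_1\Delta$. In the first case we take all of them, and in the second case only the rotation invariant ones.

In both cases $b_n=k_1\int_\Gamma\alpha\varphi_n\,\mathrm dx$ is independent of $t$, and $\nu_n\le Cn$ by the min-max principle. In the second case one uses test functions supported in a square of a meridian half-plane. The condition $w(T)=0$ implies
$$e^{-\nu_nT}\langle w(0),\varphi_n\rangle+b_nV(\nu_n)=0\quad\text{for all }n,\qquad V(\zeta)=\int_0^Tv(t)e^{-\zeta(T-t)}\,\mathrm dt.$$

Suppose that for every $n$ some nonzero multiple of $\varphi_n$ could be steered to zero. Then all $b_n$ are nonzero and the $\nu_n$ are distinct. The control for $\varphi_1$ gives an entire function $V\not\equiv0$ which is bounded in the right half-plane and vanishes at all $\nu_n$ with $n\ge2$. Since $\sum_{n\ge2}1/\nu_n=\infty$, this contradicts the Blaschke condition. □

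## Appendix B. Proofs for Section 5

### B.1. Proof of Lemma 5.1

We follow the classical method of nested cylinders. For $X=(t,x)$ let $Q_\varrho(X)=(t-\varrho^2,t+\varrho^2)\times B_\varrho(x)$. The interior gradient estimate reads
$$|\nabla w(X)|\le C\Big(\varrho^{-1}\sup_{Q_\varrho(X)}|w|+\varrho\sup_{Q_\varrho(X)}|(\pm\partial_t-d\Delta)w|\Big). \tag{B.1}$$
It holds for bounded distributional solutions with bounded right-hand side. It therefore also provides the existence of the derivatives below.

*The state.* Let $w_0$ be the solution of the heat equation with coefficient $d_2$ in $\{x_3>0\}$, with zero initial data and flux $\bar u(t)e^{-\kappa|x-p(t)|^2}$ on the whole plane. Tangential derivatives fall on the Gaussian, so $|\partial_\xi^kw_0|\le C^{k+1}k!$. The functions $w_1=\bar c_1$ and $w_2=\bar c_2-w_0$ have zero flux on $\Gamma\cap B_{4r}$. We reflect $w_0,w_1,w_2$ and $\lambda$ evenly in $x_3$. Then
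$$\partial_tw_i-d_i\Delta w_i=-k_iw_1(w_2+w_0)\quad\text{in }(0,T)\times B_{4r},\qquad i=1,2.$$
Let $\rho(X)\le1$ be the distance from $X$ to the complement of this cylinder, in the metric $\max\{|t-t'|^{1/2},|x-x'|\}$. We claim that
$$|\partial_\xi^kw_i(X)|\le M\big(A/\rho(X)\big)^kk!,\qquad i=0,1,2,$$
for suitable $M$ and $A$. We fix $M$ so that this holds for $k=0$, and for $i=0$ when $A$ is large.

Suppose the claim holds up to order $k$, and put $\varrho=\rho(X)/(k+2)$. On $Q_\varrho(X)$ we have $\rho^{-k}\le e\,\rho(X)^{-k}$. By Leibniz' rule, the $k$th derivative of the right-hand side is bounded there by $C(k+1)M^2(A/\rho(X))^kk!$. Thus (B.1) gives, for $i=1,2$,
$$|\partial_\xi^{k+1}w_i(X)|\le CM\big(A/\rho(X)\big)^kk!\,\Big(\frac{k+2}{\rho(X)}+M\Big).$$
For large $A$ this closes the induction. Since $0<t_1<t_2<T$, we obtain
$$|\partial_\xi^k\bar c_i|\le CA_1^kk!\quad\text{on }[t_1,t_2]\times B_{2r},\qquad i=1,2.$$

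*The adjoint state.* Fix an integer $n\ge10/h$ and put $\varrho=r/n$. For $k\le n$ let
$$\mathcal Q_k=\{t\in I_1:\operatorname{dist}(t,\partial I_1)\ge k\varrho^2\}\times B_{2r-k\varrho}.$$
Each $\mathcal Q_k$ contains $I_2\times B_r$. Let $M_h=Ch^{-C}$ be the bound from (3.2). We claim that
$$|\partial_\xi^k\lambda|\le M_h(A_2n)^k\quad\text{on }\mathcal Q_k,\qquad k\le n.$$
Suppose this holds up to order $k<n$, and let $A_2\ge2A_1$. On $\mathcal Q_k$, the $k$th derivative of the right-hand side of (3.1) is at most
$$CM_h\sum_{l=0}^k\binom klA_1^l\,l!\,(A_2n)^{k-l}\le2CM_h(A_2n)^k.$$
By (B.1), $|\partial_\xi^{k+1}\lambda|\le CnM_h(A_2n)^k$ on $\mathcal Q_{k+1}$. This closes the induction for large $A_2$.

Finally, for given $k$ choose $n=\max\{k,\lceil10/h\rceil\}$. Then $n^k\le k!\,e^n\le k!\,e^{k+11/h}$, and the lemma follows. □
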